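# Hiding in the Mix: Sharp Privacy Guarantees for DP-InstaHide from the Diversity of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-InstaHide defends against data poisoning by releasing $T$ averages of $k$ out of $n$ records, each with Laplacian noise of scale $\sigma$. Its original guarantee has $\epsilon\ge T/(n\sigma)$. Modern accountants reach order $\sqrt T/(n\sigma)$ at fixed $\delta$ when $k\sigma\ge1$, and no bound that ignores the dataset can do better.

In this work, we prove that the other records in a mixture supply privacy of their own, even against an attacker who knows them all. For a dataset with covariance $\Sigma$, the noise level $\sigma^2I$ can be replaced by roughly $\sigma^2I+\Sigma/k$ once $\sigma\gg k^{-3/4}$. The bound is explicit and dimension-free, and in this range it is optimal within a factor $\sqrt2+o(1)$ on every dataset. The exponent $3/4$ is sharp, because weaker Laplacian noise exposes arithmetic structure in the data. In fixed dimension we compute this second source of leakage too, and obtain the exact asymptotic privacy of every nondegenerate dataset for $k^{-1}\ll\sigma\ll k^{-1/2}$.

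## 1 Introduction

A model trained on unvetted data can be steered by anyone who controls a few of its training points. Differential privacy (DP) limits this influence, since a private learner behaves almost identically on clean and poisoned data (Ma et al., 2019). The price is noise, so it matters how much privacy comes from randomness that training already uses.

Borgnia et al. (2021) study this question for mixup. Their mechanism, DP-InstaHide, averages $k$ random records and adds Laplacian noise. For data of $\ell_1$-diameter one, their main theorem says that $T$ releases are $(TA,0)$-DP, where
$$A=\log\Big(1+\frac kn\big(e^{1/(k\sigma)}-1\big)\Big)\ \ge\ \frac1{n\sigma}.$$
(They state a maximum of two terms, of which $A$ is the larger.) They suggest that mixtures crowd together and so need less noise. The bound cannot express this effect. Its worst case is a dataset whose other records all coincide, and it never falls below $T/(n\sigma)$ however large $k$ is.

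In this work, we prove a guarantee that counts the other records, for the same mechanism and under the same hypotheses (Theorem 2). Suppose that $16\le k\le n/2$, that $\sigma\ge k^{-3/4}$, and that the data have variance at least $\lambda$ in every direction. The leading privacy parameter then improves as follows:
$$\underbrace{\frac{T}{n\sigma}}_{\text{original}}\quad\longrightarrow\quad\underbrace{\frac{\sqrt T}{n\sigma}}_{\text{best data-independent}}\quad\longrightarrow\quad\underbrace{\frac{\sqrt T}{n\sqrt{\sigma^2+\lambda/k}}}_{\text{this work}}.$$

We then determine what happens at smaller noise (Theorem 3). The squared privacy parameter is asymptotically the sum of a covariance term and an explicit term that measures how close the data lie to a lattice. For fixed $\lambda$, the gain over any data-independent analysis reaches order $k^{1/4}$ on every dataset and approaches order $\sqrt k$ on continuous data.

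These bounds depend on the clean dataset, which suits a poisoning certificate. We also convert them into ordinary differential privacy.

### 1.1 Related Work

**Worst-case accounting** is well understood. The original bound is an instance of amplification by subsampling (Balle et al., 2018). For insertions and deletions, the dominating pairs of Zhu et al. (2022) give the tight curve under composition, and Lebeda et al. (2024) show that it is attained when all other records coincide. Schuchardt et al. (2024) treat groups. Our bounds go below these when the records are spread out.

**Private mixup** with Gaussian noise is analyzed in the worst case by Lee et al. (2019), Li et al. (2022) and Saha et al. (2024). Xiao and Devadas (2021) obtain an average-case amplification by combining random linear aggregation with Laplacian noise.

**Data-dependent guarantees** are formalized by Wang (2019). Thudi et al. (2023) give such bounds for DP-SGD by exploiting small sensitivity, whereas our gain persists at maximal sensitivity. *Noiseless privacy* (Bhaskar et al., 2011) uses the variance of the other records, but requires the attacker to be uncertain about them. The closest precedent is *Gaussian sketching*, where the least eigenvalue of the data adds to the noise variance (Blocki et al., 2012; Sheffet, 2017; Lev et al., 2025). That analysis relies on the output being exactly Gaussian. For mixup, the corresponding statement fails when $\sigma\ll k^{-3/4}$.

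**Fisher information inequalities** guide our main proof, whose central estimate resembles that of Stam (1959). We borrow the idea of projecting onto additive functions from Dembo et al. (2001), Johnson and Barron (2004) and Johnson (2019). The Fisher information bounds in those works need independent summands with densities, while ours are discrete and dependent. Theorem 3 uses the integral formula of Erdős and Rényi (1959) and classical local limit methods (Esseen, 1945).

## 2 Dataset Diversity as a Defense against Simple Attacks

We first examine three attacks, which show what form a sharp guarantee must take.

Records lie in a set $V\subset\mathbb R^d$ of $\ell_1$-diameter at most one, which we may take to be convex. Let $D=(x_1,\dots,x_n)$ and $1\le k<n$. A release is the average of $k$ records drawn without replacement, plus independent Laplacian noise of scale $\sigma$ in each coordinate. The mechanism $\mathcal M$ outputs $T$ independent releases. We write $|\cdot|$ for the Euclidean norm, and set
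$$a=\frac1{k\sigma},\qquad \Sigma=\frac1{n^2}\sum_{i<j}(x_i-x_j)(x_i-x_j)^\top,\qquad \Sigma_k=\frac{n-k}{k(n-1)}\Sigma. \tag{1}$$
Here $\Sigma$ is the covariance of $D$, and $\Sigma_k$ is that of a noiseless mixture. The diameter bound gives $\Sigma\preceq I/4$ and $\operatorname{tr}\Sigma\le1/2$.

In proofs we multiply each release by $k$. The noise $N$ then has density proportional to $e^{-a\|y\|_1}$. Let $D'$ come from $D$ by replacing, deleting or inserting one record, and let $p,q$ be the densities of one rescaled release under $D,D'$.

Let $P$ be the set of shared records. Draw $X$ uniformly from $P$, and let $S$ be the sum of $k-1$ further records drawn from $P$ without replacement. For a $V$-valued function $Z$ of $X$, let $w_Z$ be the density of $S+Z+N$. With $\gamma=k/(|P|+1)\le k/n$, we have
$$p=(1-\gamma)w_X+\gamma w_x,\qquad q=(1-\gamma)w_X+\gamma w_{x'}. \tag{2}$$
Here $x$ is the outgoing record and $x'$ is the incoming one. For a deletion we set $x'=X$, and for an insertion we set $x=X$. The form of the noise density gives
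$$w_Z\le e^a\,w_{Z'}\qquad\text{for all }Z,Z'. \tag{3}$$

We measure leakage by
$$\mu_*^2=T\max\Big\{\int\frac{(p-q)^2}{p},\ \int\frac{(p-q)^2}{q}\Big\}.$$
Section 3 shows that $\mu_*$ governs $(\epsilon,\delta)$. By Cauchy–Schwarz, every statistic $g$ gives the lower bound $\mu_*^2\ge T(\mathbb E_qg-\mathbb E_pg)^2/\operatorname{Var}_pg$. In the attacks below, $x$ is replaced by $x'=x+v$.

### 2.1 Linear Attacks

Before rescaling, a release from $D$ has covariance $2\sigma^2I+\Sigma_k$, and the replacement moves its mean by $v/n$. The best linear statistic therefore gives, on every dataset,
$$\mu_*^2\ \ge\ \frac T{n^2}\,v^\top(2\sigma^2I+\Sigma_k)^{-1}v. \tag{4}$$
Taking $\Sigma=0$ and $|v|=1$ shows that no data-independent bound on $\mu_*$ can be smaller than $\sqrt T/(\sqrt2\,n\sigma)$.

### 2.2 Tail Attacks

Let $g(y)=e^{t\langle\operatorname{sign}v,\,y\rangle}$ with $0<t<a$. By (2) and (3),
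$$\int g\,(q-p)=\frac kn\big(e^{t\|v\|_1}-1\big)\int g\,w_x\ \ge\ \frac kne^{-a}\big(e^{t\|v\|_1}-1\big)\int g\,p.$$
Letting $t\to a$ bounds $\sup q/p$ from below. Any pure guarantee for this pair must have
$$\epsilon\ge T\log\Big(1+\frac kne^{-a}\big(e^{a\|v\|_1}-1\big)\Big).$$
As $a\to0$, this is asymptotic to $T\|v\|_1/(n\sigma)$ whatever the other records are. To benefit from diversity in this regime, we must allow $\delta>0$.

### 2.3 Lattice Attacks

Let $V=[0,1]$, let all records lie in $\{0,1\}$, and replace one by $1/2$. The statistic $\cos(2\pi y)$ has mean $(1+4\pi^2k^2\sigma^2)^{-1}$ under $p$, and $1-2k/n$ times that mean under $q$. Hence
$$\mu_*\ \ge\ \frac{2k\sqrt T}{n(1+4\pi^2k^2\sigma^2)}. \tag{5}$$
For balanced data and $k\le n/2$, the linear attack gives only order $\sqrt{Tk}/n$. The bound (5) is much larger when $\sigma\ll k^{-3/4}$, so covariance cannot describe privacy below this threshold.

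## 3 DP-InstaHide with Provable Credit for the Other Records

We call $\mathcal M(D)$ and $\mathcal M(D')$ *$(\epsilon,\delta)$-close* if
$$\mathbb P[\mathcal M(D)\in U]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in U]+\delta$$
for every measurable $U$, and likewise with $D$ and $D'$ exchanged. A mechanism is $(\epsilon,\delta)$-DP when this holds for all adjacent pairs.

The following conversion is standard. Its second part is a form of the privacy central limit theorem of Dong et al. (2022).

**Theorem 1.** *Suppose $|\log(p/q)|\le A$ and $\mu_*\le\mu$. For each $\delta\in(0,1)$, the outputs are $(\epsilon,\delta)$-close with*
$$\epsilon=\frac{e^A}{2}\mu^2+\mu\sqrt{2\log(1/\delta)}+\frac A3\log(1/\delta). \tag{6}$$
*If $A\to0$ and $\mu_*\to\mu_0\in(0,\infty)$, then for each fixed $\epsilon\ge0$ the smallest valid $\delta$ tends to $\mathbb E(1-e^{\epsilon-G})_+$, where $G\sim\mathcal N(\mu_0^2/2,\mu_0^2)$.*

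*Proof.* Let $u=p/q$, $\ell=\log u$ and $\chi^2=\mathbb E_q(u-1)^2$. Taylor's theorem for $u\log u$ gives $\mathbb E_p\ell\le e^A\chi^2/2$. The inequality $u\log^2u\le(u-1)^2$ gives $\mathbb E_p\ell^2\le\chi^2$.

For independent $\ell_t\le A$ with $\sum\mathbb E\ell_t^2\le\mu^2$, Bernstein's inequality says that $\sum\ell_t$ exceeds its mean by more than $\mu\sqrt{2s}+As/3$ with probability at most $e^{-s}$ (Boucheron et al., 2013, Theorem 2.10). So the total privacy loss exceeds (6) with probability at most $\delta$. The other direction is symmetric.

When $A\to0$, both moment bounds are equalities up to a factor $1+o(1)$, and $T\chi^2\to\mu_0^2$. Lindeberg's theorem gives $\sum\ell_t\Rightarrow G$. The smallest $\delta$ in each direction is $\mathbb E(1-e^{\epsilon-\sum\ell_t})_+$, which converges as claimed. ∎

### 3.1 A Dimension-Free Guarantee for Every Dataset

**Theorem 2.** *Let $1\le k<n$ and $\sigma>0$, and let $D$ be any dataset in $V$. Define*
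$$\eta=\frac4{k\sigma}+\frac{\sqrt{\operatorname{tr}\Sigma}}{k^{3/2}\sigma^2},\qquad \Gamma=\sigma^2I+\frac{\Sigma_k}{(1+\eta)^2}.$$
*For an adjacent $D'$, let $\Delta^2=(x'-x)^\top\Gamma^{-1}(x'-x)$, maximized over $X\in P$ in the case of an insertion or deletion. Then $|\log(p/q)|\le A$ and*
$$\mu_*^2\ \le\ \mu^2:=e^{a}\min\{1+\eta,\,3\}\,\frac{T\Delta^2}{n^2}.$$
*In particular, the outputs are $(TA,0)$-close, and they are $(\epsilon,\delta)$-close with $\epsilon$ given by (6).*

*Proof.* Let $w_{\min}=\min\{w_X,w_x,w_{x'}\}$. By (2) and (3), we have $p,q\ge w_{\min}$ and $|p-q|\le\gamma(e^a-1)w_{\min}$. This proves $|\log(p/q)|\le A$.

To bound $\mu_*$, we show that a statistic which responds to a small shift of the release must also respond to swapping one sampled record for another. Such a statistic has large variance.

Write $\|\cdot\|$ for the $L^2$ norm of a random variable, and let $\rho=a\operatorname{sign}(N)$. The coordinates of $\rho/a$ are centered and orthonormal. For bounded measurable $h$, differentiating the noise density shows that $y\mapsto\mathbb Eh(N+y)$ has gradient $\mathbb E[h(N+y)\rho]$.

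*Step 1: from derivatives to differences.* We claim that whenever $\|v\|_1\le1$,
$$\big|\mathbb E[h(N)\langle v,\rho\rangle]\big|\le(1+2a)\,\|h(N+v)-h(N)\|+a\tanh(a/2)\,|v|\,\|h(N)\|. \tag{7}$$

Assume $v\ne0$. Condition on the line through $N$ parallel to $v$, and write $N=y+tv$. Let $f$ be the conditional density of $t$. The function $-\log f$ is convex and $a$-Lipschitz, and its derivative is $s(t)=\langle v,\rho\rangle$ except at finitely many points. For almost every $t$ and for $j\in\mathbb Z$, put
$$f_j=f(t+j),\quad s_j=s(t+j),\quad F=\sum_jf_j,\quad f_*=\max_jf_j,\quad r=\frac1F\sum_js_jf_j.$$
Both $F$ and $r$ have period one in $t$.

Let $c=a/(1-e^{-a})\le1+a$. Convexity gives $f_{j\pm1}\le e^{\mp s_j}f_j$. For $0\le s\le a$, we also have $ce^{-a}(e^s-1)\le s\le c(1-e^{-s})$. Therefore
$$ce^{-a}(f_{j-1}-f_j)_+\ \le\ (s_j)_+f_j\ \le\ c\,(f_j-f_{j+1})_+. \tag{8}$$
The sequence $f_j$ is unimodal and vanishes at both ends. Summing (8) thus places $\sum(s_j)_+f_j$ in the interval $[ce^{-a}f_*,\,cf_*]$. By reflection, $\sum(-s_j)_+f_j$ lies in the same interval. This interval has length $af_*$ and its endpoints have ratio $e^a$, so
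$$|r|\le\frac{af_*}F,\qquad |r|\le\frac{\tanh(a/2)}F\sum_j|s_j|f_j. \tag{9}$$
Square the second bound, apply Jensen's inequality, and integrate against $F$ over one period. We get $\int r^2f\le\tanh^2(a/2)\int s^2f$.

Now define
$$\Psi(t)=\sum_{j\ge1}(s_j-r)f_j=-\sum_{j\le0}(s_j-r)f_j.$$
Suppose $s_0\ge0$. Then (8) telescopes to give $\sum_{j\ge0}|s_j|f_j\le cf_0$. Also, $f_*$ is attained at some $j_0\le0$, and log-concavity gives $f_j/f_0\le f_{j_0+j}/f_*$ for $j\ge0$. Hence $\sum_{j\ge0}f_j\le f_0F/f_*$. Together with the first bound in (9), this yields
$$|\Psi(t)|\le(c+a)f(t)\le(1+2a)f(t).$$
If $s_0<0$, the reflected argument applied to the second expression for $\Psi$ gives the same bound.

Since $\Psi(t-1)-\Psi(t)=(s(t)-r(t))f(t)$, restricting $h$ to the line gives
$$\int hsf=\int\big(h(t+1)-h(t)\big)\Psi(t)\,dt+\int hrf.$$
Average over lines, apply Cauchy–Schwarz, and use $\|\langle v,\rho\rangle\|=a|v|$. This proves (7).

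*Step 2: from differences to variance.* In this step and the next, $n$ and $k$ are the sizes of an arbitrary pool in $V$ and of a uniform subset $J$ of it, with $0<k<n$. For $i\ne j$, let $E_{ij}=\{i\in J,\ j\notin J\}$, and set
$$\kappa=\mathbb P[E_{ij}]=\frac{k(n-k)}{n(n-1)},\qquad\omega=\frac\kappa{2n}.$$
For a function $G$ of $J$, write $G_{ij}=\mathbb E[G\mid E_{ij}]$. We claim that
$$\omega\sum_{i\ne j}(G_{ij}-G_{ji})^2\le\operatorname{Var}G,\qquad \omega\sum_{i\ne j}(G_{ij}-\mathbb EG)^2\le\operatorname{Var}G. \tag{10}$$
Both bounds use a consequence of Cauchy–Schwarz: if variables $Z_\alpha$ have a covariance matrix of norm at most $\Lambda$, then $\sum_\alpha\operatorname{Cov}(G,Z_\alpha)^2\le\Lambda\operatorname{Var}G$.

For the first bound, let $c_i=\operatorname{Cov}(G,1_{i\in J})$. Then $\sum c_i=0$ and $G_{ij}-G_{ji}=(c_i-c_j)/\kappa$, so the left side equals $\sum c_i^2/\kappa$. The indicators $1_{i\in J}$ have covariance matrix $\kappa(I-\mathbf 1\mathbf 1^\top/n)$, whose norm is $\kappa$.

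For the second, note that $G_{ij}-\mathbb EG=\operatorname{Cov}(G,1_{E_{ij}})/\kappa$. It suffices to show that $\operatorname{Var}\sum c_{ij}1_{E_{ij}}\le(n-1)\kappa\sum c_{ij}^2$ for all real $c_{ij}$. These indicators have a constant sum, so we may assume $\sum c_{ij}=0$. Let $\kappa'=\mathbb P[E_{i'j'}\mid E_{ij}]$ for four distinct indices, with $\kappa'=0$ if $n<4$. The variance is then $\kappa$ times the quadratic form of the symmetric matrix with entries $\mathbb P[E_{i'j'}\mid E_{ij}]-\kappa'$. Apart from zeros, each row contains:

- one entry $1-\kappa'$;
- $n-2$ entries $\frac{k-1}{n-2}-\kappa'\ge0$;
- $n-2$ entries $\frac{n-k-1}{n-2}-\kappa'\ge0$;
- $2n-3$ entries $-\kappa'$.

Their absolute values sum to $n-1$, which bounds the norm of the matrix. This proves (10).

*Step 3: a Fisher information bound.* Let $S_J=\sum_{i\in J}x_i$ and $v_{ij}=x_j-x_i$. The covariance of $S_J$ is $C=\omega\sum_{i\ne j}v_{ij}v_{ij}^\top$. Fix $\theta\ge\frac{a^2}2\sqrt{\operatorname{tr}C}$. For bounded measurable $g$, we claim that $m=\mathbb E[g(S_J+N)\rho]$ satisfies
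$$\frac{|m|^2}{a^2}+\frac{m^\top Cm}{(1+4a+\theta)^2}\le\Big(1+\frac\theta{2+\theta}\Big)\|g(S_J+N)\|^2. \tag{11}$$

Define $\bar h(y)=\mathbb Eg(S_J+y)$, $h_{ij}(y)=\mathbb E[g(S_J+y)\mid E_{ij}]$ and $m_{ij}=\mathbb E[h_{ij}(N)\rho]$. Inside norms, these functions are evaluated at $N$. Let $\alpha=\|\bar h\|$ and $\beta=\|g(S_J+N)-\bar h\|$, so that $\alpha^2+\beta^2=\|g(S_J+N)\|^2$. Bessel's inequality gives
$$|m|\le a\alpha,\qquad \mathbb E\,\big|\mathbb E[g(S_J+N)\rho\mid J]-m\big|^2\le a^2\beta^2.$$
Apply (10) for each value of $N$, and also to each coordinate of $\mathbb E[g(S_J+N)\rho\mid J]$. We get
$$\omega\sum\|h_{ji}-h_{ij}\|^2\le\beta^2,\qquad\omega\sum\|h_{ij}-\bar h\|^2\le\beta^2,\qquad\omega\sum|m_{ij}-m|^2\le a^2\beta^2.$$

Swapping $i$ for $j$ shows that $h_{ji}(y)=h_{ij}(y+v_{ij})$. Now apply (7) to $h_{ij}$, using $|v_{ij}|\le1$ and $\tanh(a/2)\le\min\{1,a/2\}$:
$$|\langle m,v_{ij}\rangle|\le|m-m_{ij}|+(1+2a)\|h_{ji}-h_{ij}\|+a\|h_{ij}-\bar h\|+\tfrac{a^2}2|v_{ij}|\,\alpha.$$
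Minkowski's inequality over the pairs gives $\sqrt{m^\top Cm}\le B\beta+\theta\alpha$, where $B=1+4a$. By Cauchy–Schwarz,
$$(B\beta+\theta\alpha)^2\le(B+\theta)^2\Big(\beta^2+\frac{\theta}{2B+\theta}\,\alpha^2\Big).$$
Dividing by $(B+\theta)^2$ and adding $|m|^2/a^2\le\alpha^2$ proves (11). If $J$ is empty or is the whole pool, then $C=0$ and (11) follows from Bessel's inequality alone.

*Step 4: moving the changed record.* We return to the notation of the theorem. Given $X$, the sum $S$ is drawn from a pool of $n'\in\{n-2,n-1\}$ records of $D$. We claim that its conditional covariance $C_X$ satisfies
$$C_X\succeq k^2\Sigma_k-\tfrac34I,\qquad\operatorname{tr}C_X\le2k\operatorname{tr}\Sigma. \tag{12}$$

Write $k^2\Sigma_k=K\Sigma$, where $K-1=\frac{(k-1)(n-k-1)}{n-1}\le n/4$. If $k-1\in\{0,n'\}$, then $C_X=0$ and $K=1$, so (12) holds. Otherwise $C_X=K'\Sigma'$, where $\Sigma'$ is the covariance of the pool and
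$$K-1\le K'=\frac{(k-1)(n'-k+1)}{n'-1}\le k-1.$$
At most $2n$ pairs disappear from (1), so $\Sigma'\succeq\Sigma-\frac2nI$. Deleting points cannot increase the scatter matrix, so $\Sigma'\preceq\frac n{n'}\Sigma\preceq2\Sigma$. These facts and $\Sigma\preceq I/4$ give (12).

We may therefore take $\theta=a^2\sqrt{k\operatorname{tr}\Sigma}$ in (11), which makes $4a+\theta=\eta$. By (12),
$$\frac I{a^2}+\frac{C_X}{(1+\eta)^2}\succeq(1-s)\,k^2\Gamma,\qquad s=\frac{3a^2}{4(1+\eta)^2}\le\frac3{64}\min\{a,1\}.$$
Moreover,
$$\frac{1+\theta/(2+\theta)}{1-s}\le1+\frac\theta{2+\theta}+4s\le H:=\min\{1+\eta,3\}.$$

Let $Z_t=x+t(x'-x)$ for $0\le t\le1$. Conditionally on $X$, apply (11) to $g(\cdot+Z_t)$. Cauchy–Schwarz then gives
$$\Big|\frac d{dt}\mathbb E[g(S+Z_t+N)\mid X]\Big|\le\frac{\sqrt H\,\Delta}k\,\mathbb E\big[g(S+Z_t+N)^2\mid X\big]^{1/2}.$$
Integrate over $t$ and average over $X$. Since $w_{Z_t}\le e^aq$ by (2) and (3), Jensen's inequality yields
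$$\Big|\int g\,(p-q)\Big|\le\frac{\gamma\sqrt{He^a}\,\Delta}{k}\Big(\int g^2q\Big)^{1/2}.$$
Choose the bounded function $g=(p-q)/q$, and recall that $\gamma\le k/n$. We obtain $\int(p-q)^2/q\le He^a\Delta^2/n^2$. The same argument works with $p$ in the denominator. ∎

*Remark:* Theorem 2 contains the guarantee of Borgnia et al. If $\sigma k^{3/4}\to\infty$, then $\eta\to0$ uniformly over datasets and dimensions. Comparison with (4) then gives $\mu\le(\sqrt2+o(1))\mu_*$ for *every* replacement in *every* dataset. The factor is $1+o(1)$ if also $\sigma^2=o(\lambda_{\min}(\Sigma_k))$. By (5), the linear bound (4) ceases to be sharp for $\sigma\ll k^{-3/4}$.

### 3.2 The Exact Privacy of DP-InstaHide at Small Noise

The linear attack uses low frequencies of the release, and the lattice attack uses high ones. We now show that their contributions add, and that they account for all of the leakage.

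Suppose $x$ is replaced by $x+v$. Let $b=k\sigma$. The characteristic functions of $S$ and $N$ are
$$\varphi(\xi)=\mathbb Ee^{i\langle\xi,S\rangle},\qquad\varphi_N(\xi)=\prod_{j=1}^d\frac1{1+b^2\xi_j^2}.$$
Put $h_v(\xi)=\varphi_N(\xi)(e^{i\langle\xi,v\rangle}-1)$, and define the *resonance* of the pair by
$$R=\frac{\sqrt{\det(k^2\Sigma_k)}}{\pi^{d/2}}\int_{|\xi|>1/2}|\varphi(\xi)\,h_v(\xi)|^2\,d\xi.$$

**Theorem 3.** *Fix $d$ and $\lambda>0$. Let $k\to\infty$ with $k\le n/3$, $k\sigma\to\infty$ and $\sqrt k\,\sigma\to0$. Uniformly over all datasets with $\Sigma\succeq\lambda I$ and all replacements with $|v|\ge\lambda$,*
$$\mu_*^2=(1+o(1))\,\frac T{n^2}\Big(v^\top\Sigma_k^{-1}v+k^2R\Big).$$

*Proof.* Implicit constants depend only on $d$ and $\lambda$. We write $O(k^{-\infty})$ for a quantity that decays faster than every power of $k$. Set $L=\log k$, and assume for now that $b\le k^{1/3}$.

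Translate so that the shared records $x_1,\dots,x_{n-1}$ have mean zero. Then $|x_j|\le1$. Let $w$ be the density of $S+N$. Since $a\to0$, (2) and (3) give
$$\mu_*^2=(1+o(1))\,\frac{Tk^2}{n^2}\,Q,\qquad Q=\int\frac{(w(y-v)-w(y))^2}{w(y)}\,dy.$$
Set
$$\nu=\frac{k-1}{n-1}\le\frac13,\qquad K_0=(n-1)\nu(1-\nu),\qquad C=\nu(1-\nu)\sum_jx_jx_j^\top.$$
All eigenvalues of $C$ are of order $k$, and $C=k^2\Sigma_k+o(k)$. In particular $v^\top C^{-1}v\asymp1/k$. We must show that $Q=(1+o(1))(v^\top C^{-1}v+R)$.

*Step 1: an integral formula.* Let $\hat x_j=(1,x_j)$. For $\zeta=(t,\xi)$, define
$$\psi(s)=\log(1-\nu+\nu e^{is})-i\nu s,\qquad\Phi(\zeta)=\exp\sum_j\psi(\langle\zeta,\hat x_j\rangle).$$
Inner products are extended bilinearly to complex vectors. Include each record independently with probability $\nu$, and condition on the sample having size $k-1$. This gives the formula of Erdős and Rényi,
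$$\varphi(\xi)=\frac1{2\pi P_0}\int_{-\pi}^{\pi}\Phi(t,\xi)\,dt. \tag{13}$$
Here $P_0=\mathbb P[\mathrm{Bin}(n-1,\nu)=k-1]$, which equals $(2\pi K_0)^{-1/2}(1+O(1/k))$ by Stirling's formula. We read $t$ modulo $2\pi$.

*Step 2: locating the resonant frequencies.* For real $\zeta$, let
$$M(\zeta)=\nu\sum_j\operatorname{dist}\big(\langle\zeta,\hat x_j\rangle,\,2\pi\mathbb Z\big)^2.$$
The identity $|1-\nu'+\nu'e^{is}|^2=1-2\nu'(1-\nu')(1-\cos s)$, applied to the exponentially tilted inclusion probabilities $\nu'$, shows that for some constant $c>0$,
$$|\Phi(t,\xi-i\tau)|\le\Phi(0,-i\tau)\,e^{-cM(t,\xi)}\qquad(|\tau|\le1/2). \tag{14}$$

The function $\sqrt M$ is even and subadditive. If $|t|\le\pi$ and $|\xi|\le1$, then $|\langle\zeta,\hat x_j\rangle|\le\pi+1$, and so $M(\zeta)\asymp k|\zeta|^2$. Let $\varrho=c_1L/\sqrt k$ for a large constant $c_1$. It follows that two points of $\{M\le L^2\}$ either lie within distance $\varrho$ or have $\xi$-components more than $1$ apart. This set therefore splits into compact clusters.

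In each cluster choose a minimizer $\zeta=(t_\zeta,\xi_\zeta)$ of $M$. One of these is $\zeta=0$, and sums over $\zeta$ below run over these points. For $|\xi|>1$ and $b\ge1$, we have $\varphi_N(\xi)=O(b^{-2})\prod_j(1+\xi_j^2)^{-1}$. The points $\xi_\zeta$ are $1$-separated, so
$$\sum_{\zeta\ne0}\varphi_N(\xi_\zeta)=O(b^{-2}). \tag{15}$$

*Step 3: every resonance has the same Gaussian shape.* Fix a chosen $\zeta$, and let $r_j\in[-\pi,\pi]$ represent $\langle\zeta,\hat x_j\rangle$ modulo $2\pi$. We have $M(\zeta+e)\le\nu\sum(r_j+\langle e,\hat x_j\rangle)^2$ for real vectors $e$, with equality at zero. Since $\zeta$ is a local minimum of $M$, this forces $\sum r_j\hat x_j=0$.

On the strip $|\operatorname{Im}s|\le1/2$, the function $\psi$ is analytic, $\psi'$ is $2\pi$-periodic, and $\psi'''=O(\nu)$. Hence $\psi'(s)=-\nu(1-\nu)s+O(\nu|s|^2)$. Take a complex increment $(s,z)$ of size $O(\varrho)$, integrate $\psi'$ from $r_j$ to $r_j+s+\langle z,x_j\rangle$, and sum over $j$. The linear term vanishes, leaving
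$$\Phi(\zeta+(s,z))=\Phi(\zeta)\exp\Big(-\tfrac12K_0s^2-\tfrac12z^\top Cz+O\big(M(\zeta)|(s,z)|+k|(s,z)|^3\big)\Big).$$
The error in the exponent is $o(1)$, and (14) gives $|\Phi(\zeta)|(1+M(\zeta))=O(1)$. At $\zeta=0$, the expansion shows that $\Phi(0,-i\tau)=(1+o(1))e^{\tau^\top C\tau/2}$ for $|\tau|\le\varrho$.

In (13), use the expansion where $|t-t_\zeta|\le\varrho$, and use (14) elsewhere. For $z=u-i\tau$ with $|u|,|\tau|\le\varrho$, we get
$$\varphi(\xi_\zeta+z)=e^{-z^\top Cz/2}\Big[\Phi(\zeta)+O\Big(\frac{(1+\sqrt k|z|)^3}{\sqrt k}\Big)\Big]+O(k^{-\infty})\,e^{\tau^\top C\tau/2}. \tag{16}$$
If $\xi$ lies outside all the balls $|\xi-\xi_\zeta|\le\varrho$, then $\varphi(\xi-i\tau)$ is bounded by the last term alone.

*Step 4: Fourier inversion.* The functions $w(y)$ and $w(y-v)-w(y)$ equal
$$(2\pi)^{-d}\int\varphi(\xi)\,h(\xi)\,e^{-i\langle\xi,y\rangle}\,d\xi$$
with $h=\varphi_N$ and $h=h_v$, respectively. Let $|y|\le L\sqrt k$ and $\tau=C^{-1}y$, so that $|\tau|\le\varrho$. Since $b\varrho\to0$, we may shift the contour by $-i\tau$ without meeting a pole. For real $\xi$ and complex $z=O(\varrho)$, both choices of $h$ satisfy
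$$h(\xi+z)=h(\xi)+O\big(b|z|\varphi_N(\xi)\big). \tag{17}$$

Let $g$ be the density of $\mathcal N(0,C)$. The last term of (16), together with the region outside the balls, contributes $O(k^{-\infty})g(y)$. For the main term, we use
$$-\tfrac12z^\top Cz-i\langle z,y\rangle=-\tfrac12u^\top Cu-\tfrac12y^\top C^{-1}y.$$
The ball at $\xi_\zeta$ therefore contributes $g(y)e^{-i\langle\xi_\zeta,y\rangle}$ times the expectation of $h(\xi_\zeta+z)$ multiplied by the bracket in (16). This expectation is over $u\sim\mathcal N(0,C^{-1})$, restricted to $|u|\le\varrho$.

Put $Y=1+|y|/\sqrt k$. By (17), the expectation is
$$\Phi(\zeta)h(\xi_\zeta)+O\big(bY^3k^{-1/2}\varphi_N(\xi_\zeta)\big).$$
By (15), these errors sum over $\zeta\ne0$ to $O(Y^3/(b\sqrt k))=o(Y^3/\sqrt k)$. At $\zeta=0$, the expectation is $1+o(1)$ for $h=\varphi_N$. For $h=h_v$ we use $h_v(z)=(1+o(1))\,i\langle z,v\rangle$, which gives $\langle\tau,v\rangle+o(Y/\sqrt k)$.

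Write $c_\zeta=\Phi(\zeta)h_v(\xi_\zeta)$. Uniformly for $|y|\le L\sqrt k$, we have shown that $w(y)=(1+o(1))g(y)$ and
$$\frac{w(y-v)-w(y)}{g(y)}=v^\top C^{-1}y+\sum_{\zeta\ne0}c_\zeta e^{-i\langle\xi_\zeta,y\rangle}+o\Big(\frac{Y^3}{\sqrt k}\Big). \tag{18}$$

*Step 5: adding the contributions.* In $L^2(g)$, the error in (18) has norm $o(k^{-1/2})$. The cross terms between the other summands total $O(k^{-\infty})$, because the frequencies are $1$-separated and $\sum|c_\zeta|=O(b^{-2})$.

The region $|y|>L\sqrt k$ contributes $O(k^{-\infty})$ to these Gaussian integrals. It also contributes $O(k^{-\infty})$ to $Q$. Indeed, $|w(y-v)-w(y)|\le(e^a-1)w(y)$, the noise has scale at most $k^{1/3}$, and each coordinate of $S$ exceeds $s$ in absolute value with probability at most $2e^{-2s^2/k}$ (Hoeffding, 1963). Thus
$$Q=(1+o(1))\Big(v^\top C^{-1}v+\sum_{\zeta\ne0}|c_\zeta|^2\Big).$$

Next, insert (16) and (17) with $\tau=0$ into the definition of $R$. Since $\int e^{-u^\top Cu}du=\pi^{d/2}/\sqrt{\det C}$, Minkowski's inequality and (15) give
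$$\sqrt R=(1+o(1))\Big(\sum_{\zeta\ne0}|c_\zeta|^2\Big)^{1/2}+o(k^{-1/2}). \tag{19}$$
This proves the theorem when $b\le k^{1/3}$.

Finally, suppose $b>k^{1/3}$. The resonance decreases in $b$, so (15) and (19) at $b=k^{1/3}$ show that $R=o(1/k)$. Also $\eta\to0$, and the claim follows from Theorem 2 and (4). ∎

*Remark:* Together with Theorem 1, this determines the limiting $(\epsilon,\delta)$ curve. Two cases can be evaluated directly.

For binary data in $V=[0,1]$, the resonant frequencies are $2\pi j$ with $j\in\mathbb Z$, and $|\Phi|=1$ at each. The Fourier series $\sum_{j\ne0}|e^{2\pi ijv}-1|^2/(2\pi j)^4=v^2(1-|v|)^2/12$ gives
$$\mu_*^2=(1+o(1))\,\frac T{n^2}\Big(\frac{v^2}{\Sigma_k}+\frac{v^2(1-|v|)^2}{12\,k^2\sigma^4}\Big).$$
At $|v|=1/2$, this matches Theorem 2 up to a constant factor on both sides of the threshold.

Now draw the records independently from a fixed density with characteristic function $\varphi_0$, and fix which record is replaced. Averaging over the data gives $\mathbb E|\varphi(\xi)|^2=\mathbb E|\varphi_0(\xi)|^{2|J\setminus J'|}$, where $J,J'$ are independent samples of $k-1$ indices. We have $\sup_{|\xi|\ge1/2}|\varphi_0(\xi)|<1$, and $|J\setminus J'|\ge k/4$ except with exponentially small probability. By Markov's inequality, $R$ is exponentially small with high probability. On such datasets, the privacy parameter is asymptotically *independent of $\sigma$* throughout $k^{-1}\ll\sigma\ll k^{-1/2}$.

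### 3.3 Defending with Less Noise in Practice

Assume $16\le k\le n/2$ and $\sigma\ge k^{-3/4}$. Then $a\le1/2$, $\eta\le3$ and $\Sigma_k\succeq\Sigma/(2k)$. Whenever $\Sigma\succeq\lambda I$, Theorem 2 gives, for every adjacent dataset,
$$\mu_*^2\le\bar\mu(\lambda)^2:=\frac{5T}{n^2\big(\sigma^2+\lambda/(32k)\big)}. \tag{20}$$
By (1), replacing a record changes $\Sigma$ by at most $1/n$ in operator norm.

**Poisoning certificates.** Suppose the clean data satisfy $\Sigma\succeq\lambda I$, and an attacker replaces $l\le n\lambda/2$ records by arbitrary points of $V$. Make these replacements one at a time. Every intermediate dataset has covariance at least $\lambda I/2$. Relative entropy is at most the $\chi^2$-divergence, so by Pinsker's inequality each step moves the output by at most $\bar\mu(\lambda/2)/\sqrt2$ in total variation.

For any model trained on the releases, the expectation of any $[0,1]$-valued attack cost therefore changes by at most $l\,\bar\mu(\lambda/2)/\sqrt2$. A constant change requires
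$$l=\Omega\Big(n\min\Big\{\lambda,\ \sqrt{\frac{\sigma^2+\lambda/k}{T}}\Big\}\Big).$$
The original theorem certifies order $n\sigma/T$ poisons, and data-independent accounting certifies order $n\sigma/\sqrt T$.

**Ordinary differential privacy.** InstaHide can mix private data with public data (Huang et al., 2020). If a fraction $\beta$ of the pool is public and has covariance $\Sigma_{\rm pub}$, then $\Sigma\succeq\beta\Sigma_{\rm pub}$ whatever the private records are. In that case (6) and (20) give a worst-case guarantee with $\lambda=\beta\lambda_{\min}(\Sigma_{\rm pub})$.

Without public data, we can test the covariance privately, following Dwork and Lei (2009) and Sheffet (2017). Fix $\lambda$ and $\epsilon_0$, and test whether
$$\lambda_{\min}(\Sigma)+\mathrm{Lap}\Big(\frac1{n\epsilon_0}\Big)\ \ge\ \lambda+\frac{\log(1/\delta)}{n\epsilon_0}.$$
Use noise scale $\sigma$ if the test passes, and $\sqrt{\sigma^2+\lambda/(32k)}$ otherwise. Let $\epsilon$ be given by (6) with $\mu=\bar\mu(\lambda)$. This mechanism is $(\epsilon+\epsilon_0,2\delta)$-DP under replacement, on all datasets.

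To see this, note that the test is $\epsilon_0$-DP. The second branch is always $(\epsilon,\delta)$-DP, by (20) at the larger noise scale with covariance bound zero. If $\Sigma\succeq\lambda I$, the first branch gives $(\epsilon,\delta)$-close outputs too, and composition applies. Otherwise $D$ enters the first branch with probability at most $\delta$.

## 4 Discussion

Earlier analyses of DP-InstaHide credit mixup with lowering sensitivity and with sampling each record rarely. We have shown that the other records also act as noise, and that for $\sigma\gg k^{-3/4}$ their covariance determines the privacy parameter within a factor $\sqrt2+o(1)$. Below this level, Laplacian noise can reveal lattice structure, and Theorem 3 measures exactly how much.

The gain requires wide mixtures. It is large when $k^{-1}\lesssim\sigma\ll\sqrt{\lambda/k}$ and resonance is small, which needs $k\gg1/\lambda\ge2d$. Our results therefore do not explain the empirical success of very small widths on raw images. The exact formula is asymptotic and assumes fixed dimension, and finding a dimension-free version below the threshold remains open.
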